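\documentclass[letterpaper,10pt,conference]{ieeeconf}
\usepackage{amsmath,amssymb,array,algorithm,algpseudocode}
\let\proof\relax\let\endproof\relax
\usepackage{amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{^{\!\top}}
\newcommand{\val}{\operatorname{val}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cS}{\mathcal{S}}

\title{\LARGE\bf The Cost of Input Limits in Horizon-Optimal Time-Varying LQR}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Composition methods select the best of $N$ horizons of a time-varying LQR problem with work linear in $N$. We prove that this cannot be extended to problems with input limits. For one bounded input, two states, affine terms and horizon-dependent terminal costs, every deterministic algorithm based on arithmetic operations and comparisons needs $\Omega(N^2)$ operations in the worst case. With four states, the same holds for finding a horizon whose cost is within any prescribed factor of the optimum. These bounds are unconditional. In finite precision, an algorithm with exponent below two for three states, or six for approximation, would give an exponential speed-up of satisfiability for general Boolean circuits. We then show that composition is restored if the limits may be exceeded by a factor $1+\delta$. For fixed state and input dimensions, a polyhedral composition tests all horizons against a cost budget, to relative accuracy $\delta$, in $N(\delta^{-1}\log N)^{O(1)}$ arithmetic operations. Scalar systems admit exact search in $O(N\log N)$ operations, so the threshold of two states is sharp.
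\end{abstract}

\begin{table}[t]
\noindent\textit{Nomenclature}\par\vspace{4pt}
{\small
\begin{tabular}{@{}l@{\hspace{6pt}}p{0.68\columnwidth}@{}}
\hline
\multicolumn{2}{@{}l}{\emph{Horizon search}}\\
$n,\ m,\ N$ & states, inputs, maximum horizon\\
$\ell_k,\ g_T,\ w$ & state cost, terminal cost, horizon penalty\\
$J_T,\ J_T^\delta$ & optimal cost with input limit $1$, $1+\delta$\\
$J^\star,\ \Gamma$ & $\min_TJ_T$, approximation factor\\
\multicolumn{2}{@{}l}{\emph{Lower bounds}}\\
$K,\ M$ & stages of a chain, number of queries\\
$\pi,\ \val(\pi)$ & query, its optimal value\\
$\kappa,\ \tau$ & kink map, fold $\tau(s)=2|s|-1$\\
\multicolumn{2}{@{}l}{\emph{Composition}}\\
$\cS_I(z),\ \cP_I(z)$ & endpoint set of the stages $I$ under budget $z$, its polyhedral substitute\\
\hline
\end{tabular}}
\end{table}

\section{INTRODUCTION}

When the duration of a maneuver is free, the horizon $T$ of an optimal control problem is optimized together with the inputs. Solving the problem once for each $T\le N$ takes work quadratic in $N$. For unconstrained linear quadratic problems this repetition is avoidable. With stationary data, one Riccati pass serves every horizon~\cite{op}. With time-varying data, HOP~\cite{hop} composes the Riccati maps of consecutive stages and evaluates all horizons in $O(Nn^3)$ operations. Dinesh and Roy~\cite{shift} extend this to semidefinite weights under invertibility conditions, and they leave constrained problems as future work. Related compositions underlie parallel LQR solvers~\cite{sarkka} and can accommodate equality constraints~\cite{sousa}.

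The basic inequality constraint is an actuator limit. It has little effect on the asymptotic cost of a single horizon, because convex programs with stagewise structure can be solved to high accuracy in nearly linear time~\cite{dly}. The question is whether work can still be shared between horizons.

Under input limits the value function is piecewise quadratic~\cite{bemporad}. Parametric quadratic programs can have exponentially many pieces~\cite{gjm}, and parametric programs with freely chosen constraints can represent any continuous piecewise affine map~\cite{hempel}. These facts make explicit value functions expensive, but a horizon search need not form one. We know of no earlier quadratic lower bound for the search itself.

The contributions of this work are:
\begin{enumerate}
\item \emph{An unconditional lower bound.} With one bounded input, deterministic horizon search needs $\Omega(N^2)$ arithmetic operations for two states with affine terms, and for three states in the purely quadratic formulation of~\cite{shift}. For four states with affine terms, no approximation factor helps (Theorem~\ref{thm:exact}, Remark~\ref{rem:hom}).
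\item \emph{Hardness in finite precision.} An algorithm running in time $N^{2-\eta}L^{O(1)}$ on $L$-bit data, exact for three states or approximate for six, would decide satisfiability of polynomial-size circuits with $v$ inputs in time $2^{(1-\eta/2)v}v^{O(1)}$ (Theorem~\ref{thm:bits}).
\item \emph{Composition under relaxed limits.} In every fixed dimension, a tolerance $\delta$ on both the limits and the cost permits a search with arithmetic work nearly linear in $N$ (Theorem~\ref{thm:relaxed}). Scalar systems need no tolerance (Proposition~\ref{prop:scalar}).
\end{enumerate}

The main tool is an identity that absorbs a piecewise affine computation into convex stage costs. The optimal trajectory then performs the computation, while the optimal cost is independent of its intermediate results.

Section~\ref{sec:form} fixes the problem and the models of computation. Section~\ref{sec:lower} proves the lower bounds, Section~\ref{sec:upper} gives the algorithms, and Section~\ref{sec:end} concludes.

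\section{Preliminaries and Problem Formulation}
\label{sec:form}

\subsection{Horizon-Optimal LQR with Input Limits}

Consider the system
\begin{equation}
x_{k+1}=A_kx_k+B_ku_k+d_k,\qquad \lVert u_k\rVert_\infty\le1,
\label{eq:dyn}
\end{equation}
with $x_k\in\R^n$, $u_k\in\R^m$ and $x_0$ given. For $1\le T\le N$ let
\begin{equation}
J_T=\min_u\ g_T(x_T)+\sum_{k<T}\big(\ell_k(x_k)+u_k\T R_ku_k\big)+wT,
\label{eq:cost}
\end{equation}
where $R_k\succ0$ and $w>0$. Writing $X=(x,1)$, the state costs are
\[
\ell_k(x)=X\T Q_kX,\qquad g_T(x)=X\T Q^{(T)}X,
\]
with $Q_k,Q^{(T)}\succeq0$. This covers tracking problems. In the variable $X$ it is the problem treated by~\cite[Alg.~1]{shift}, with $n+1$ states and the input limit added.

Put $J^\star=\min_TJ_T$. A horizon is \emph{$\Gamma$-optimal} if $J_T\le\Gamma J^\star$, and \emph{optimal} if $J_T=J^\star$. We write $J_T^\delta$ for~\eqref{eq:cost} under the limit $\lVert u_k\rVert_\infty\le1+\delta$.

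\subsection{Models of Computation}

In the \emph{arithmetic model}, a deterministic algorithm performs $+,-,\times,\div$, square roots and comparisons on real numbers at unit cost. This is the sense of the $O(Nn^3)$ bounds in~\cite{hop,shift}. For each $N$ the algorithm is an algebraic computation tree, and we use the following theorem of Ben-Or~\cite{benor}.

\emph{If an algebraic computation tree of height $h$ decides membership in $W\subset\R^M$, then $W$ has at most $2^{O(h+M)}$ connected components.}

The tree may contain arbitrary real constants, so preprocessing of fixed data is free. In the \emph{bit model}, all data are rationals of at most $L$ bits and ordinary running time is counted.

\subsection{Chains and Queries}

Our constructions use a slightly more permissive format. A \emph{chain} has $K$ stages with dynamics as in~\eqref{eq:dyn} and $x_0=0$. Each input is a scalar in a prescribed compact interval of positive length. The stage cost is $\ell_k(x_k)+R_ku_k^2+\rho_ku_k$, where $R_k>0$ and $\ell_k$ is any convex polynomial of degree at most two. A stage described without an input has $B_k=0$, $|u_k|\le1$ and input cost $u_k^2$. Such a stage is \emph{idle} if also $x_{k+1}=x_k$ and $\ell_k=0$.

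A \emph{query} is an affine function $\pi$ of the final state. Its value is
\[
\val(\pi)=\min_u\ \big[\text{total stage cost}+\pi(x_K)\big].
\]
A chain with queries has \emph{size} at most $L$ if all coefficients have at most $L$ bits, and $K$ and the norms of all reachable states are at most $2^L$.

\section{Lower Bounds under Exact Limits}
\label{sec:lower}

\subsection{Piecewise Affine Programs}

Let $\kappa(p)=2p/3$ for $p\ge0$ and $\kappa(p)=p/2$ for $p\le0$. A \emph{program} is a sequence of instructions acting on $(p,q)\in\R^2$, each of one of three types:
\begin{itemize}
\item[(I1)] an invertible affine map $\Lambda$;
\item[(I2)] $(p,q)\mapsto(p,0)$;
\item[(I3)] $(p,q)\mapsto(\kappa(p),q)$.
\end{itemize}
It \emph{computes} $f$ if it sends $(t,0)$ to a point with first coordinate $f(t)$.

\begin{lemma}[Programs]
\label{lem:prog}
(i) If $\psi$ is continuous and piecewise affine with $j$ breakpoints, then $O(j+1)$ instructions realize $(p,0)\mapsto(\psi(p),0)$.

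(ii) Let $F(\alpha,\beta)$ be a NAND circuit with inputs $\alpha,\beta\in\{0,1\}^\nu$, and let $r$ count its inputs and gates. Read $\beta$ as an integer and put $t_\beta=2^{-r}\beta$. For each $\alpha$, one can construct in time $r^{O(1)}$ a program computing a function $f_\alpha$ with $f_\alpha(t_\beta)=F(\alpha,\beta)$ for all $\beta$.
\end{lemma}

\begin{proof}
\emph{(i)} We have $\kappa^{-1}(p)=-3\kappa(-p)$. Translate $p$, apply $\kappa$, add a multiple of the result to $q$, and undo the first two steps. This realizes $(p,q)\mapsto(p,q+c\,\kappa(p-p_0))$ in $O(1)$ instructions. Now $\psi$ is an affine function plus $j$ terms $c\,\kappa(p-p_0)$, so we can reach $(p,\psi(p))$. Swap the coordinates and apply (I2).

\emph{(ii)} After multiplication by $2^r$, the coordinate $p$ is an integer in $[0,2^r)$. Assign one of its bits to each input and gate. A cyclic shift of the bits is affine on each of two ranges of integers. Any rewriting of the top three bits as a function of those bits is affine on each of eight ranges. By interpolation, both operations extend to continuous piecewise affine maps with $O(1)$ breakpoints and $O(r)$-bit coefficients, and (i) applies. Shifts and swaps of the top two bits generate any permutation of the bits in $r^{O(1)}$ steps. We can therefore write $\alpha$, evaluate the gates in order, move the output to the lowest bit and clear the others.
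\end{proof}

\subsection{Absorption into Convex Stage Costs}

The next lemma builds a chain that runs a program backward in time, from the final state to the first input.

\begin{lemma}[Absorption]
\label{lem:absorb}
Let a program compute $f$, and let $\omega_0\ge1$ be an integer. There are an integer $\omega\ge\omega_0$ and a two-state chain, with $O(1)$ stages per instruction and $R_0=2\omega_0$, whose total cost is
\begin{equation}
2\omega|x_K|^2+\Phi(u),\qquad \Phi\ge0\text{ on admissible inputs}.
\label{eq:inv}
\end{equation}
For each $|t|\le1$, some admissible $u$ has $x_K=(t,0)$, $\Phi(u)=0$ and $u_0=f(t)$.
\end{lemma}

\begin{proof}
Let $\bar u\ge1$ bound all intermediate coordinates of the program for $|t|\le1$. The inputs $a,b$ below range over $[0,\bar u]$, and the other named inputs over $[-\bar u,\bar u]$.

The first two stages load $x=(u_0,u_1)$ at cost $2\omega_0(u_0^2+u_1^2)$. Thus~\eqref{eq:inv} holds with $\omega=\omega_0$ and $\Phi=0$. We append stages for the instructions from last to first and preserve~\eqref{eq:inv}. The state entering these stages represents the result of the instruction, and the state leaving them represents its argument.

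(I1) Let $\Lambda_0$ be the linear part of $\Lambda$, and take an integer $\omega^+\ge\omega\max(1,\lVert\Lambda_0\rVert^2)$. Set $x^+=\Lambda^{-1}(x)$ and charge
\[
2\omega^+|\Lambda^{-1}(x)|^2-2\omega|x|^2 ,
\]
which is convex. Continue with $\omega^+$ in place of $\omega$.

(I2) Overwrite $q$ by an input $u$ at cost $2\omega u^2$. The old term $2\omega q^2$ joins $\Phi$. It vanishes when the entering state is a result of (I2).

(I3) Let $\bar p$ be the entering first coordinate. One stage sets $p'=\bar p-b$ at cost $2\omega b^2$. The next sets $p=p'+a$ at cost $\omega(p'^2+6a^2)$. Substituting $p'=p-a$ and $\bar p=p-a+b$ gives
\begin{multline}
2\bar p^2+2b^2+p'^2+6a^2\\
=2p^2+(p-3a+2b)^2+8ab .
\label{eq:key}
\end{multline}
The last two terms are nonnegative because $a,b\ge0$. Multiplied by $\omega$, they join $\Phi$. They vanish for $a=\max(p,0)/3$ and $b=\max(-p,0)/2$, and then $\bar p=\kappa(p)$.

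The run of the program on $(t,0)$, read in reverse, is therefore an admissible trajectory with $\Phi=0$.
\end{proof}

A linear charge on $u_0$ now exposes the output of the program in the optimal value.

\begin{proposition}[Queries evaluate programs]
\label{prop:query}
Let $P$ programs compute $f_1,\dots,f_P$, and let $f=\sum_jf_j$. There is a chain with $O(1)$ stages per instruction and three states, or two if $P=1$, with queries $\pi^t$ such that
\begin{equation}
-f(t)-\tfrac14\le\val(\pi^t)\le-f(t),\qquad |t|\le1 .
\label{eq:val}
\end{equation}
The coefficients of $\pi^t$ are polynomials of degree at most two in $t$. For rational data, the size is polynomial in $\log P$, the bit length of $t$ and the largest bit length of a program.
\end{proposition}

\begin{proof}
Apply Lemma~\ref{lem:absorb} to $f_j$ with $\omega_0=P$, and call the final weight $\omega_j$. For $c\ge2\omega_j$ put
\[
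\Psi(u)=\Phi(u)+c\,|x_K-(t,0)|^2 .
\]
This is the total cost plus a convex function of $x_K$, so $\Psi-2Pu_0^2$ is a convex quadratic. The minimum of $\Psi$ over admissible inputs is $0$, attained with $u_0=f_j(t)$. Expand $\Psi$ about this minimizer. The first-order term is nonnegative by optimality, so $\Psi\ge2P(u_0-f_j(t))^2$. Hence
\begin{equation}
-f_j(t)-\frac1{8P}\le\min_u\,(\Psi-u_0)\le-f_j(t).
\label{eq:block}
\end{equation}
Add $-u_0$ to the cost of each chain. If $P=1$, take $\pi^t=2\omega_1(t^2-2tp)$ and use~\eqref{eq:block} with $c=2\omega_1$.

In general, an initial input sets a third state $\xi\in[-1,1]$ at cost $R\xi^2$, and $\xi$ then stays constant. Run the $P$ chains in succession on the other two states $x$. After the $j$th, one stage charges $2\omega_j|x-2(\xi,0)|^2$ and resets $x$ to zero. Since
\[
2|x|^2+2|x-2(\xi,0)|^2=4|x-(\xi,0)|^2+4\xi^2,
\]
we can apply~\eqref{eq:block} with $t=\xi$ and $c=4\omega_j$. For fixed $\xi$, the least total cost is thus between $\sigma\xi^2-f(\xi)-\frac18$ and $\sigma\xi^2-f(\xi)$, where $\sigma=R+4\sum_j\omega_j$.

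Let $\mu\ge1$ be a Lipschitz constant of $f$. Take $R=2\mu^2$ and $\pi^t=\sigma(t^2-2t\xi)$. The choice $\xi=t$ gives the upper bound in~\eqref{eq:val}. The lower bound follows from
\[
\sigma(\xi-t)^2-f(\xi)\ge-f(t)-\frac{\mu^2}{4\sigma}\ge-f(t)-\frac18 .
\]
Finally, each instruction increases the bit lengths of the weights, state bounds and Lipschitz bounds by an amount polynomial in its own bit length. The resets prevent this growth from compounding across programs.
\end{proof}

\subsection{From Queries to Horizons}

\begin{lemma}[Embedding]
\label{lem:embed}
A chain with queries $\pi_1,\dots,\pi_M$ yields an instance of~\eqref{eq:dyn}--\eqref{eq:cost} with the same $n$, with $m=w=1$ and $N=K+M$, and with positive definite weights, such that the following holds. If $\min_i\val(\pi_i)\le-1$, then every optimal horizon is $K+i$ for some $i$ with $\val(\pi_i)<-\frac12$. For fixed $n$ and size $L$, the data have $O(L+\log M)$ bits.
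\end{lemma}

\begin{proof}
Rescale the input intervals affinely to $[-1,1]$ and append $M$ idle stages. Linear input costs occur only where $B_k\ne0$. Move them into $\ell_k$ and $\ell_{k+1}$ by
\[
u_k=B_k\T(x_{k+1}-A_kx_k-d_k)/|B_k|^2 .
\]
Choose $\varepsilon>0$ with $(N+1)\varepsilon|x|^2\le\frac14$ on all reachable states. Choose an integer $C\ge1$ such that adding $\varepsilon|x|^2+C$ makes every $\ell_k$ and every $\pi_i$ positive on $\R^n$. Add this term to each $\ell_k$. With $C'=N(C+1)+C$, set
\begin{align*}
g_{K+i}&=\pi_i+\varepsilon|x|^2+C+(M-i)(C+1),\\
g_T&=\varepsilon|x|^2+C'\qquad(T\le K).
\end{align*}
All weights are positive definite. We have $J_T\ge C'$ for $T\le K$, and $J_{K+i}-C'-\val(\pi_i)\in[0,\frac14]$. Under the hypothesis, $J^\star\le C'-\frac34$, and the claim follows.
\end{proof}

This embedding separates horizons by a small relative amount. To obtain an arbitrary factor we penalize linear equations instead. A \emph{check} is an affine function of the state at a given stage. Consider the dynamics of a chain, some checks at stages $k<K$, and $M$ alternative lists of final checks on $x_K$. List $i$ \emph{passes within $\varepsilon$} if some admissible input makes all stage checks and all checks of that list at most $\varepsilon$ in absolute value.

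\begin{lemma}[Penalization]
\label{lem:pen}
For $\Gamma\ge1$ and $\varepsilon>0$, there is an instance with the same $n$, with $m=1$ and $N=K+M$, such that the following holds. If some list passes within $0$, then every $\Gamma$-optimal horizon is $K+i$ for a list $i$ that passes within $\varepsilon$.
\end{lemma}

\begin{proof}
Rescale the inputs, append $M$ idle stages, and set $R_k=w=1/(2N)$. Let $\ell_k$ and $g_{K+i}$ be $\Gamma\varepsilon^{-2}$ times the sum of squares of the corresponding checks. Let $g_T=2\Gamma$ for $T\le K$. The hypothesis gives $J^\star\le1$, so a $\Gamma$-optimal horizon costs at most $\Gamma$. It therefore exceeds $K$, and its checks are at most $\varepsilon$ in absolute value.
\end{proof}

Checks can bound a square from below. The next lemma is a stagewise form of the sawtooth approximation of Yarotsky~\cite{yarotsky}, in the spirit of the polyhedral approximations of~\cite{btn,beach}. Let $\tau(s)=2|s|-1$, let $\tau^D$ be its $D$th iterate, and put
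\[
\varphi_D(s)=s^2-4^{-D}\big(\tau^D(s)\big)^2 .
\]
For $|s|\le1$ we have $s^2-4^{-D}\le\varphi_D(s)\le s^2$.

\begin{lemma}[Squaring]
\label{lem:square}
The function $\varphi_D$ is $2$-Lipschitz. Starting from two states $(e,y)=(s,0)$ with $|s|\le1$, a sequence of $3D$ stages with checks adds to a further state any fixed multiple of a quantity $\Sigma$ such that:

(i) some input makes all checks zero and $\Sigma=\varphi_D(s)$;

(ii) if all checks are at most $\varepsilon$ in absolute value, then $\Sigma\ge\varphi_D(s)-3\varepsilon$.
\end{lemma}

\begin{proof}
Round $j=0,\dots,D-1$ has three stages. The first adds $(-a,a)$ to $(e,y)$ and the second adds $(b,b)$, with inputs $a,b\in[0,1]$. The third checks $e$, adds $4^{-j}(y-\frac14)$ to $\Sigma$, and sets $(e,y)\gets(2y-1,0)$.

Let $\chi_D(y)=y-\frac14+\frac14\varphi_{D-1}(2y-1)$. Then $\varphi_0=0$ and $\varphi_D(s)=\chi_D(|s|)$ for all real $s$. If $\varphi_{D-1}$ is $2$-Lipschitz, then $\chi_D$ is nondecreasing and $2$-Lipschitz. By induction, every $\varphi_D$ is $2$-Lipschitz.

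For (i), let $a$ and $b$ be the positive and negative parts of $e$ at the start of each round. For (ii), use induction on $D$, for all real $s$. The first round has $y=a+b\ge|a-b|\ge|s|-\varepsilon$, so
\[
\Sigma\ge\chi_D(y)-\tfrac34\varepsilon\ge\varphi_D(s)-2\varepsilon-\tfrac34\varepsilon. \qedhere
\]
\end{proof}

\subsection{Quadratic Lower Bounds}

\begin{theorem}[Exact arithmetic]
\label{thm:exact}
Let $m=1$. In the arithmetic model, $\Omega(N^2)$ operations are necessary in the worst case

(a) to find an optimal horizon for $n=2$, even if all weights are positive definite;

(b) to find a $\Gamma$-optimal horizon for $n=4$, for any prescribed $\Gamma=\Gamma(N)\ge1$.

Both bounds hold when all data except the terminal costs are fixed in advance.
\end{theorem}

\begin{proof}
Let $f=\tau^{D+1}$. Both constructions use $K=O(D)$ stages, so we can take $D=\Theta(N)$ with $M=N-K\ge N/2$. We define instances indexed by $t\in[-1,1]^M$. The number $t_i$ enters only $g_{K+i}$, whose coefficients it determines in $O(1)$ operations. The instances will satisfy:
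\begin{itemize}
\item[$(*)$] If $f(t_j)=1$ for some $j$, then every correct answer is $K+i$ for some $i$ with $f(t_i)>-1$.
\end{itemize}

\emph{(a)} By Lemma~\ref{lem:prog}(i), $O(D)$ instructions compute $f$. Apply Proposition~\ref{prop:query} with $P=1$. Then apply Lemma~\ref{lem:embed} to the queries $\pi^{t_i}$, using one $C$ for all $t$. If $f(t_j)=1$, then $\val(\pi^{t_j})\le-1$. The selected query has value below $-\frac12$, so $f(t_i)>\frac14$ by~\eqref{eq:val}.

\emph{(b)} Use the states $(\xi,z,e,y)$. The first input sets $\xi=e\in[-1,1]$, and Lemma~\ref{lem:square} accumulates $z=\Sigma$. List $i$ consists of $\xi-t_i$ and $z-t_i^2+4^{-D}$. Apply Lemma~\ref{lem:pen} with $\varepsilon=4^{-D}/8$. If $f(t_j)=1$, then $\tau^D(t_j)=\pm1$ and list $j$ passes within $0$. If list $i$ passes within $\varepsilon$, then
\[
t_i^2-4^{-D}+\varepsilon\ge z\ge\varphi_D(\xi)-3\varepsilon\ge\varphi_D(t_i)-5\varepsilon .
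\]
This forces $\tau^D(t_i)\ne0$, that is, $f(t_i)>-1$.

It remains to count components, as in the lower bound for knapsack~\cite{benor}. Suppose an algorithm uses $h$ operations. Given $t\in\R^M$, reject if $t\notin[-1,1]^M$. Otherwise build the instance and run the algorithm. Reject if it returns $K+i$ with $i\ge1$ and $f(t_i)>-1$, and accept in all other cases. This tree has height $h+O(N)$. Let $W$ be the set it accepts.

On $[-1,1]$, the function $f$ equals $-1$ at $2^D$ points and takes the value $1$ between any two of them. The set $W$ contains all $2^{DM}$ vectors formed from these points. By $(*)$, it contains no vector with a coordinate at which $f=1$. A coordinate projection of a connected set is an interval, so these vectors lie in distinct components of $W$. Ben-Or's theorem gives $DM=O(h+N)$, and hence $h=\Omega(N^2)$.
\end{proof}

\begin{remark}[Tightness]
In family (a), each pattern of active limits is optimal on an interval of $t_i$. Thus $J_{K+i}$ is piecewise quadratic in $t_i$ with at most $3^N$ pieces, and a tree evaluates it by binary search in $O(N)$ operations. On this family, evaluating the horizons separately is optimal up to a constant factor.
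\end{remark}

\begin{remark}[Purely quadratic form]
\label{rem:hom}
In (a), factor $Q^{(k)}=E_k\T E_k$, set $E_0=I$, and use the state $E_kX_k$. This takes $O(N)$ operations. The bound therefore holds for three states with no affine terms, positive definite stage weights and the same terminal weight $I$ for every horizon. This is the setting of~\cite{hop,shift} with only $|u_k|\le1$ added.
\end{remark}

Theorem~\ref{thm:exact} uses terminal costs that carry $\Theta(N)$ bits each. The next theorem treats short data. It uses the splitting of variables due to Williams~\cite{williams}.

\begin{theorem}[Finite precision]
\label{thm:bits}
Let $m=1$ and $0<\eta\le1$. Suppose that an algorithm with running time $N^{2-\eta}L^{O(1)}$ in the bit model finds either

(a) an optimal horizon for $n=3$, or

(b) an $N^\gamma$-optimal horizon for $n=6$, for some fixed integer $\gamma\ge0$.

Then satisfiability of Boolean circuits with $v$ inputs and $G$ gates of fan-in two is decidable in time $2^{(1-\eta/2)v}(v+G)^{O(1)}$.
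\end{theorem}

\begin{proof}
We may assume NAND gates and $v=2\nu$. Write the circuit as $F(\alpha,\beta)$ and let $r=v+G$. Apply Proposition~\ref{prop:query} to the $2^\nu$ programs $f_\alpha$ of Lemma~\ref{lem:prog}(ii), with the $2^\nu$ queries $\pi_\beta=\pi^{t_\beta}$. The chain has $2^\nu r^{O(1)}$ stages and size $r^{O(1)}$.

By~\eqref{eq:val}, $\val(\pi_\beta)\le-1$ if some $\alpha$ satisfies $F(\alpha,\beta)=1$, and $\val(\pi_\beta)\ge-\frac14$ otherwise. It therefore suffices to return a query of value below $-\frac12$ whenever one of value at most $-1$ exists. We then try all $\alpha$ with the returned $\beta$, and report satisfiability only if this succeeds.

\emph{(a)} Lemma~\ref{lem:embed} gives such a query.

\emph{(b)} By a rational $LDL\T$ factorization, each stage cost is an affine function of $(x_k,u_k)$ plus at most four terms $cs^2$. Here $c>0$, and $s$ is a linear form in $x_k$ or a multiple of $u_k$. Scale so that $|s|\le1$ on all admissible trajectories. Let $\bar c\ge1$ bound the sum of all the coefficients $c$, with $\log\bar c\le r^{O(1)}$. Take the least $D$ with $\varepsilon:=4^{-D}\le1/(16\bar c)$.

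Add three states $z,e,y$. Before stage $k$, for each term in $x_k$, load $(e,y)=(s,0)$ and use Lemma~\ref{lem:square} to add $c\Sigma$ to $z$. The original states are held fixed meanwhile. Stage $k$ itself adds the affine part to $z$ and loads the term in $u_k$, which is then treated in the same way. A last input adds to $z$ a slack in $[0,2^{r^{O(1)}}]$, a range large enough to offset any attainable value of $|z+\pi_\beta|$. List $\beta$ is the single check $z+\pi_\beta+1$.

If $\val(\pi_\beta)\le-1$, use the optimal inputs and Lemma~\ref{lem:square}(i). Since $\varphi_D(s)\le s^2$, we have $z+\pi_\beta\le-1$ before the slack, so the list passes within $0$. Conversely, suppose it passes within $\varepsilon$. Then $\Sigma\ge s^2-4\varepsilon$ for every term, and
\[
\val(\pi_\beta)\le z+\pi_\beta+4\bar c\varepsilon\le-1+\varepsilon+4\bar c\varepsilon<-\tfrac12 .
\]
Lemma~\ref{lem:pen} with $\Gamma=N^\gamma$ gives the required query.

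In both cases $N\le2^\nu r^{O(1)}$ and $L\le r^{O(1)}$. Building the instance and trying all $\alpha$ take time $2^\nu r^{O(1)}$, and the stated bound follows.
\end{proof}

\begin{remark}[Strength of the conclusion]
For circuits of polynomial size, the instances have $L=(\log N)^{O(1)}$. Theorem~\ref{thm:bits} does not use the exponential time hypotheses for bounded-width clauses, which recent preprints refute (see~\cite{gaspers}). The speed-up in its conclusion remains unknown even for CNF formulas of unbounded width~\cite{sh}.
\end{remark}

\section{Near-Linear Horizon Search}
\label{sec:upper}

\subsection{Composition under Relaxed Limits}

By Theorem~\ref{thm:exact}(b), a tolerance on the cost alone does not reduce the work. We now allow a tolerance on the limits as well. The method applies the merge-and-reduce technique for geometric coresets~\cite{ahv} to relations between the endpoints of a trajectory.

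Write~\eqref{eq:dyn} as a linear system in $X\in\R^{n+1}$, and let the last coordinate of $X$ take any real value. Treat $g_T+wT$ as one more stage, with identity dynamics and a cost that is a semidefinite quadratic form in $X$. For a sequence $I$ of consecutive stages, let $\cS_I(z)$ be the set of endpoint pairs $(X,X')$ of admissible trajectories of cost at most $z$.

These trajectories form a closed convex set that is symmetric about the origin. Such a set is the sum of a subspace and a compact set. Its linear image $\cS_I(z)$ is therefore also closed, convex and symmetric. Dilating $\cS_I(z)$ by $\lambda$ multiplies the input limit by $\lambda$ and the budget by $\lambda^2$. Hence a relative geometric error is never amplified by the dynamics, whether or not they are stable.

In fixed dimension, intersections, linear images, spans and closed convex hulls of polyhedra take a number of operations polynomial in the number of inequalities, by enumeration of generators and facets. The following standard step keeps that number small.

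\begin{lemma}[Reduction]
\label{lem:reduce}
Fix $D$ and let $0<\varepsilon\le1$. Given a polyhedron $\cP=-\cP\ne\emptyset$ in $\R^D$, one can compute a symmetric polyhedron $\operatorname{red}(\cP)$ with $O(\varepsilon^{-D})$ inequalities such that $\cP\subset\operatorname{red}(\cP)\subset(1+\varepsilon)\cP$. The work is polynomial in $1/\varepsilon$ and the number of inequalities of $\cP$.
\end{lemma}

\begin{proof}
Within its span, $\cP=\{y:|a_j(y)|\le1\ \text{for all }j\}$ for linear functionals $a_j$. Among the $a_j$, choose a basis of their span with largest absolute determinant. By Cramer's rule, every $a_j$ has coordinates in $[-1,1]$ in this basis. Keep the basis, and keep one $a_j$ from each occupied cell of a coordinate grid of mesh $\varepsilon/D$. If $y$ satisfies the kept constraints, then $|a_j(y)|\le1+\varepsilon$ for every $j$.
\end{proof}

Fix a budget $\theta>0$ and $0<\delta\le1$. Put
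\begin{equation}
H=2\lceil\log_2N\rceil+2,\qquad \varepsilon=\frac{\delta}{2(3H+2)},
\label{eq:par}
\end{equation}
so that $(1+\varepsilon)^{3H+2}\le1+\delta$. Scale all costs so that $\theta=(N+1)/\varepsilon$. Let $Z$ be the set of powers of $1+\varepsilon$ in $[1,2\theta]$. A \emph{summary} of $I$ is a family of symmetric polyhedra $\cP_I(z)$, $z\in Z$, built as follows.

For one stage, the cost constraint places a linear image of $(X,u)$ in a Euclidean ball. Replace this ball by a symmetric polytope with $\varepsilon^{-O(1)}$ facets that lies between the ball and its dilate by $1+\varepsilon$. The resulting endpoint set is $\cP_I(z)$. For adjacent sequences $I,I'$, define the \emph{merge}
\begin{equation}
\cP_{II'}(z)=\operatorname{red}\ \overline{\operatorname{conv}}\!\!\bigcup_{z_1+z_2\le z}\!\!\cP_I(z_1)\circ\cP_{I'}(z_2).
\label{eq:merge}
\end{equation}
Here $z_1,z_2\in Z$, the operation $\circ$ joins $(X,X')$ and $(X',X'')$ to give $(X,X'')$, and an empty union is read as $\{0\}$.

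\begin{algorithm}[t]
\caption{Horizon test with relaxed limits}
\label{alg:test}
\begin{algorithmic}[1]
\footnotesize
\Require data of~\eqref{eq:dyn}--\eqref{eq:cost}, budget $\theta$, tolerance $\delta$
\Ensure set $\mathcal{T}$ of accepted horizons
\State set $H,\varepsilon$ by~\eqref{eq:par}, rescale the costs, $\mathcal{T}\gets\emptyset$
\State $z^\star\gets\min\{z\in Z:z\ge(1+\varepsilon)^{H+1}\theta\}$
\State summarize all dyadic intervals of stages, bottom up, by~\eqref{eq:merge}
\For{$T=1$ \textbf{to} $N$}
\State split $[0,T)$ into dyadic intervals by the binary expansion of $T$
\State merge their summaries and that of $g_T+wT$ into $\cP$
\State \textbf{if} $(X_0,X')\in\cP(z^\star)$ for some $X'$ \textbf{then} add $T$ to $\mathcal{T}$
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{theorem}[Relaxed horizon search]
\label{thm:relaxed}
Fix $n$ and $m$, and let $N\ge2$ and $0<\delta\le1$. Algorithm~\ref{alg:test} uses $O\big(N(\delta^{-1}\log N)^{c}\big)$ arithmetic operations, where $c$ depends only on $n$ and $m$. Its output satisfies
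\[
\{T:J_T\le\theta\}\subset\mathcal{T}\subset\{T:J_T^\delta\le(1+\delta)\theta\}.
\]
Given any $U\ge J^\star$, such as the cost of $T=1$ with $u_0=0$, a total of $O\big(\log(2+\delta^{-1}\log(U/w))\big)$ calls finds a horizon with $J_T^\delta\le(1+\delta)^2J^\star$.
\end{theorem}

\begin{proof}
Give a single stage height $1$, and give a merge height one more than its higher operand. We claim that a summary of height at most $h$ satisfies:

(i) $\cP_I(z)\subset(1+\varepsilon)^h\cS_I(z)$ for all $z\in Z$;

(ii) the endpoints of an admissible trajectory of cost $y$ lie in $\cP_I(z)$ for all $z\in Z$ with $z\ge(1+\varepsilon)^h(y+|I|)$.

Both hold for a single stage. Suppose they hold for $I$ and $I'$ with height $h$. Every set in the union~\eqref{eq:merge} lies in the closed convex set $(1+\varepsilon)^h\cS_{II'}(z)$, so Lemma~\ref{lem:reduce} gives (i) for $h+1$.

For (ii), let the two parts of the trajectory cost $y_1$ and $y_2$. Round $(1+\varepsilon)^h(y_1+|I|)$ and $(1+\varepsilon)^h(y_2+|I'|)$ up to powers $z_1,z_2$ of $1+\varepsilon$. Then $z_1,z_2\ge1$, and
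\[
z_1+z_2\le(1+\varepsilon)^{h+1}(y_1+y_2+|II'|)\le z .
\]
Thus $z_1,z_2\in Z$, and the endpoints occur in the union.

All summaries in the algorithm have height at most $H$ and cover at most $N+1=\varepsilon\theta$ stages. If $J_T\le\theta$, then (ii) shows that $T$ is accepted. If $T$ is accepted, then (i) gives a trajectory from $X_0$ with inputs bounded by $(1+\varepsilon)^H\le1+\delta$. Its cost is at most
\[
(1+\varepsilon)^{2H}z^\star\le(1+\varepsilon)^{3H+2}\theta\le(1+\delta)\theta .
\]
There are $O(N\log N)$ merges. Each takes work polynomial in $1/\varepsilon$ and $|Z|=O(\varepsilon^{-1}\log(N/\varepsilon))$, which gives the operation count.

For the last claim, maintain budgets $\theta_-\le J^\star$ and $\theta_+$ such that some horizon is accepted at $\theta_+$. Start with $w$ and $U$. Test their geometric mean, and use it to replace $\theta_-$ if $\mathcal{T}=\emptyset$ and $\theta_+$ otherwise. Stop when $\theta_+\le(1+\delta)\theta_-$, and return a horizon accepted at $\theta_+$.
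\end{proof}

\subsection{Scalar Systems}

The dimension in Theorem~\ref{thm:exact}(a) cannot be lowered. The proof adapts the search tree with deferred affine updates that Agarwal, Phillips and Sadri~\cite{aps} used for Lipschitz regression.

\begin{proposition}[Scalar search]
\label{prop:scalar}
For $n=m=1$, all of $J_1,\dots,J_N$ can be computed exactly in $O(N\log N)$ arithmetic operations.
\end{proposition}

\begin{proof}
By changing the signs of states, assume $A_k\ge0$. Let $V_k(x)$ be the least cost of stages $0,\dots,k-1$ ending at $x$. For each $\lambda$, let $x(\lambda)$ be the unique minimizer of $V_k(x)-\lambda x$, and let $y(\lambda)=V_k(x(\lambda))$. The function $x(\lambda)$ is continuous, nondecreasing, piecewise affine and constant on its two unbounded pieces. Also $dy=\lambda\,dx$. A list of triples $(x,\lambda,y)$ that includes all breakpoints therefore determines the curve. Initially the list is $(x_0,0,0)$.

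Stage $k$ applies three order-preserving maps in turn:
\begin{align*}
(x,\lambda,y)&\mapsto\big(x,\ \lambda+\ell_k'(x),\ y+\ell_k(x)\big),\\
(x,\lambda,y)&\mapsto\big(A_kx+d_k,\ \lambda/A_k,\ y\big),\\
(x,\lambda,y)&\mapsto\big(x+B_ku,\ \lambda,\ y+R_ku^2\big),
\end{align*}
where $u$ is $B_k\lambda/(2R_k)$ clipped to $[-1,1]$. If $A_k=0$, the second step instead replaces the list by $(d_k,0,y(0))$. If $B_k\ne0$, insert the points $\lambda=\pm2R_k/B_k$ before the third step.

On each of at most three ranges of the list, a step acts affinely on $(x,\lambda)$ and adds a quadratic in $(x,\lambda)$ to $y$. Such maps have $O(1)$ coefficients and are closed under composition. Store the list in a balanced search tree with a pending map at each node. An insertion or range update then takes $O(\log N)$ operations. One search in the tree for $V_T$ finds the zero of the increasing function $\lambda+g_T'(x(\lambda))$, and at that point $J_T=y+g_T(x)+wT$.
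\end{proof}

\section{Conclusion}
\label{sec:end}

A single input limit makes exact horizon search quadratic in the arithmetic model for two or more states with affine terms. From four states on, accepting any fixed factor in the cost does not help. In finite precision, a smaller exponent for three states would improve exponentially on exhaustive search for circuit satisfiability. In fixed dimension, a small tolerance on both the limits and the cost restores a composition with nearly linear arithmetic work.

The lower bounds are worst-case statements. Their instances are time-varying and badly scaled, and they do not exclude faster search for well-conditioned subclasses. Only the dimension in Theorem~\ref{thm:exact}(a) is shown to be minimal. The exponent in Theorem~\ref{thm:relaxed} grows with $n$ and $m$, and we have neither analyzed rounding errors in Algorithm~\ref{alg:test} nor implemented it.

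\end{document}
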